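# Generalized Implicit Set-Valued Variational Inclusion Problem with ⊕ Operation: When the Range Condition Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inclusion $0\in G(w,u,v)\oplus M(x)$, with $w\in A(x)$, $u\in B(x)$, $v\in C(x)$, for a $\theta$-ordered rectangular mapping $M$ on a real Hilbert lattice. The existence theorem of Ahmad et al. for this problem assumes a range condition. We prove that $M$ is automatically onto if it is continuous and the lattice is atomic, and we give a version for convex-valued mappings. The same holds on every Hilbert lattice if $M$ is continuous and Gâteaux differentiable. In both cases we obtain a solution and a linearly convergent algorithm under a sharp bound on the Lipschitz constants of $G,A,B,C$, without assuming that the iterates are comparable. On every Hilbert lattice that is not atomic, we construct a continuous ordered rectangular mapping that is not onto.

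**Keywords:** algorithm; Hilbert lattice; inclusion; ordered rectangular mapping; surjectivity; ⊕ operation

**MSC:** 47J22; 47H04; 46B42; 49J40

## 1. Introduction

The resolvent technique turns a variational inclusion into a fixed point problem, provided that the resolvent is defined on the whole space. For monotone operators this is ensured by the theorems of Minty [1] and Browder [2]. Zarantonello [3] treated mappings satisfying

$$|\langle M(x)-M(y),x-y\rangle|\ge\theta\|x-y\|^2, \tag{1}$$

and recent surjectivity theorems of his type can be found in [4].

Inclusions involving the operation $x\oplus y=|x-y|$ go back to Li and his co-authors [5,6] and were developed further in [7–10]. In this theory, strong monotonicity is often replaced by *ordered rectangularity*. On $L^2(\mu)$, this is condition (1) with the absolute value moved inside the integral. It imposes no sign, and to our knowledge no infinite-dimensional surjectivity theorem has been available for it. Its finite-dimensional relatives are the uniform P-functions; see [11]. Ordered rectangular mappings are expanding up to a constant factor, but so is the unilateral shift. The theorem of Chang and Li [12] on differentiable expanding mappings assumes that the range has an interior point.

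The closest earlier result is Theorem 1 of Ahmad, Ali, Husain, Latif and Wen [8]. Besides ordered rectangularity, it assumes a range condition, a non-ordinary difference condition that forces $M$ to be affine, several comparison properties, and comparability of successive iterates.

In this paper, we derive the range condition in two settings: for continuous (and suitable convex-valued) mappings on atomic Hilbert lattices, and for continuous Gâteaux differentiable mappings on all Hilbert lattices. Any orthonormal basis makes a real Hilbert space an atomic lattice, so the first result contains the surjectivity of continuous mappings satisfying (1). We then solve the inclusion of [8] in both settings, under a sharp Lipschitz bound and without the additional assumptions just listed. Finally, we show that continuity alone suffices exactly on atomic lattices.

Once surjectivity is known, existence follows by the contraction argument of Nadler [13]; see also Arutyunov [14]. The main new results are therefore Propositions 1–3 and Theorem 2.

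## 2. Preliminaries

Throughout, $\mathcal H\ne\{0\}$ is a real Hilbert lattice, that is, a Hilbert space and a vector lattice in which $|x|\le|y|$ implies $\|x\|\le\|y\|$. We put $x\oplus y=(x-y)\vee(y-x)=|x-y|$, and we write $x\propto y$ if $x\le y$ or $y\le x$. The Hausdorff distance is denoted by $\mathcal D$.

This is the setting of [8], where $\oplus$ is applied to arbitrary pairs, positive elements have nonnegative inner product, and $\|x\oplus y\|\le\|x-y\|$. Indeed, $\||z|\|^2-\|z\|^2=4\langle z^+,z^-\rangle$ must then vanish, and $\|y\|^2-\|x\|^2=\langle y-x,y+x\rangle\ge0$ for $0\le x\le y$.

Every Hilbert lattice is lattice isometric to some $L^2(\mu)$. Its closed ideals are bands, and its band projections are orthogonal and commute with the modulus [15]. It is *atomic* if it is lattice isometric to $\ell^2(\Gamma)$ for some set $\Gamma$. We also use the following known results.

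- **Maharam's theorem** [16]. If $\mathcal H$ is not atomic, it has a band lattice isometric to $L^2(\mathbb R^I)$, where $I$ is infinite and $\mathbb R^I$ carries the product Gaussian measure.
- **Degree theory** [17]. Consider upper semicontinuous mappings from a closed ball centered at $0\in\mathbb R^n$ to the nonempty compact convex subsets of $\mathbb R^n$, with no zero on the boundary. They have a homotopy invariant degree. It is odd for odd mappings, and a mapping of nonzero degree has a zero.
- **Stegall's principle** [18]. If $\varphi$ is continuous and bounded below on a closed ball of a Hilbert space, then $\varphi-\langle f,\cdot\rangle$ attains its minimum on the ball for a dense set of $f$.
- **Ekeland's principle** (see [19]). If $\varphi$ is continuous and bounded below on $\mathcal H$ and $\eta>0$, there is $x$ with $\varphi(y)\ge\varphi(x)-\eta\|y-x\|$ for all $y$.

**Definition 1.** *A mapping $M:\mathcal H\to2^{\mathcal H}$ is $\theta$-ordered rectangular, where $\theta>0$, if*

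$$\langle p\oplus q,\;x\oplus y\rangle\ge\theta\|x-y\|^2\quad\text{for all }x,y\in\mathcal H,\ p\in M(x),\ q\in M(y). \tag{2}$$

By the Cauchy–Schwarz inequality, (2) implies

$$\|p-q\|\ge\theta\|x-y\|. \tag{3}$$

If $P$ is a band projection, the compression $M_P=PM|_{P\mathcal H}$ satisfies (2) on $P\mathcal H$, and hence also (3).

**Definition 2.** *A mapping $M:\mathcal H\to2^{\mathcal H}$ is regular if it has nonempty convex values, is locally bounded, and $p\in M(x)$ whenever $p_n\in M(x_n)$, $x_n\to x$ and $p_n\rightharpoonup p$.*

Every continuous single-valued mapping is regular.

**Definition 3.** *A mapping $A:\mathcal H\to2^{\mathcal H}$ with nonempty closed values is $\lambda_A$-$\mathcal D$-Lipschitz continuous if $\mathcal D(A(x),A(y))\le\lambda_A\|x-y\|$ whenever $x\propto y$.*

For arbitrary $x,y$, passing through $x\vee y$ gives

$$\mathcal D(A(x),A(y))\le\lambda_A\big(\|(x-y)^+\|+\|(x-y)^-\|\big)\le\sqrt2\,\lambda_A\|x-y\|. \tag{4}$$

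We now prove the surjectivity results on which the resolvent rests. The first uses Galerkin approximation (compare [20]) and the homotopy from the classical proof of invariance of domain.

**Proposition 1.** *If $\mathcal H$ is atomic, every regular $\theta$-ordered rectangular mapping $M:\mathcal H\to2^{\mathcal H}$ is onto.*

**Proof.** Let $\mathcal H=\ell^2(\Gamma)$. The range of $M$ is closed by (3) and regularity, so it suffices to show that it is open. After translations, suppose that $0\in M(0)$ and that $M$ is bounded on $\{\|x\|\le r\}$. We show that every $f$ with $\|f\|<\theta r$ lies in the range.

Let $S\subset\Gamma$ be finite and nonempty, and let $P$ be the projection onto $\mathbb R^S$. By regularity, $M_P$ is upper semicontinuous with nonempty compact convex values. For $t\in[0,1]$, consider the homotopies

$$M_P(x)-M_P(-tx)\qquad\text{and}\qquad M_P(x)-(1-t)M_P(0)-tPf .$$

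They agree at $t=0$, and the first is odd at $t=1$. Neither has a zero on $\|x\|=r$, by (3) and the inclusion $(1-t)M_P(0)\subset M_P(0)$. Hence $Pf\in M_P(x)$ for some $x\in\mathbb R^S$ with $\|x\|\le r$.

Apply this to increasing finite sets $S_n$. We get $x_n$ supported in $S_n$, with $\|x_n\|\le r$, and $e_n\in M(x_n)-f$ vanishing on $S_n$. Each $e_n$ has countable support, which we enumerate. Choose $S_{n+1}$ to contain the first $n$ points of the supports of $e_1,\dots,e_n$. Then each coordinate of $e_n$ is eventually zero. Since $(e_n)$ is bounded, $e_n\rightharpoonup0$ and $|e_n|\rightharpoonup0$.

For $m>n$, only the coordinates in $S_m\setminus S_n$ contribute to (2), so

$$\theta\|x_m-x_n\|^2\le\langle|e_m-e_n|,|x_m-x_n|\rangle=\langle|e_n|,|x_m|\rangle .$$

Pass to a subsequence with $|x_m|\rightharpoonup z$. Then

$$\limsup_{m\to\infty}\theta\|x_m-x_n\|^2\le\langle|e_n|,z\rangle\longrightarrow0\qquad(n\to\infty).$$

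This subsequence is therefore Cauchy. By regularity, its limit $x$ satisfies $f\in M(x)$. □

A lattice without atoms has no nonzero finite-dimensional bands. The next lemma provides a substitute. The auxiliary function in its proof was suggested by Burkholder's method for martingale inequalities [21].

**Lemma 1.** *Let $T:\mathcal H\to\mathcal H$ be bounded, linear and $\theta$-ordered rectangular. Then $T_P$ is invertible for some band projection $P\neq0$.*

**Proof.** Suppose not. Replacing $T$ by a compression, we may assume that $\mathcal H=L^2(\mu)$ with $\mu$ finite. Call a unit vector $e$ *neutral* if $|\langle Te,e\rangle|\le\theta/8$. Every non-null set supports a neutral vector, since otherwise the corresponding compression and its adjoint would both be bounded below. Fix $\tau\in(0,1)$ with $\tau(1+\|T\|^2)<\theta$.

*Step 1.* There is a non-null set $E$ such that every non-null $F\subset E$ supports a neutral vector $e$ with

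$$\|1_{E\setminus F}Te\|^2\le\tau\theta/4. \tag{5}$$

Otherwise we could choose non-null sets $E_0\supset E_1\supset\cdots$ such that $\|1_{E_{i-1}\setminus E_i}Te\|^2>\tau\theta/4$ for every neutral $e$ supported in $E_i$. A neutral vector supported in $E_N$ would give $\|T\|^2\ge N\tau\theta/4$, which is false for large $N$.

*Step 2.* For $(a,b)\in\mathbb R^2$, define

$$\Psi(a,b)=\min_{\tau\le s\le1/\tau}\tfrac12\big(sa^2+b^2/s\big).$$

Then $\Psi\ge|ab|$, with equality on the open set $U=\{\tau|a|<|b|<|a|/\tau\}$. Using at the points $p\pm h$ a value of $s$ that is optimal at $p$, we obtain

$$\Psi(p+h)+\Psi(p-h)-2\Psi(p)\le(h_1^2+h_2^2)/\tau\qquad(p,h\in\mathbb R^2). \tag{6}$$

The functional

$$\varphi(x)=\int_E\Psi(x,Tx)\,d\mu-\frac\theta2\|x\|^2,\qquad x\in L^2(E),$$

is continuous and homogeneous of degree two, and $\varphi(x)\ge\frac\theta2\|x\|^2$ by (2). By Stegall's principle, there is $f\in L^2(E)$ with $0<\|f\|<\theta/2$ such that $\varphi-\langle f,\cdot\rangle$ attains its minimum on the closed unit ball at some $x$. Testing with small multiples of $f$ shows that the minimum is negative. Hence $0<\|x\|<1$.

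Outside $U$ we have $|ab|\le\tau(a^2+b^2)$. By (2) and the choice of $\tau$, the pair $(x,Tx)$ therefore lies in $U$ on a non-null set $F\subset E$. Shrinking $F$, we may assume that $x\cdot Tx$ has a constant sign $\sigma$ on $F$.

*Step 3.* Take a neutral $e$ supported in $F$ and satisfying (5). With $p=(x,Tx)$ and $h=(e,Te)$, put

$$\Delta_t=t^{-2}\big[\Psi(p+th)+\Psi(p-th)-2\Psi(p)\big].$$

Minimality gives $\varphi(x+te)+\varphi(x-te)\ge2\varphi(x)$ for small $t>0$, that is, $\int_E\Delta_t\,d\mu\ge\theta$.

On $F$, we have $\Delta_t\to2\sigma\,e\cdot Te$ pointwise as $t\to0$. By (6), $\Delta_t$ is bounded above by the integrable function $(e^2+(Te)^2)/\tau$, which equals $(Te)^2/\tau$ on $E\setminus F$. The reverse Fatou lemma yields

$$\theta\le2\sigma\langle Te,e\rangle+\tau^{-1}\|1_{E\setminus F}Te\|^2\le\frac\theta4+\frac\theta4,$$

a contradiction. □

**Proposition 2.** *Every bounded linear $\theta$-ordered rectangular operator $T$ on a Hilbert lattice is invertible, and $\|T^{-1}\|\le1/\theta$.*

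**Proof.** Let $\mathcal P$ be the set of band projections $P$ for which $T_P$ is invertible, including $P=0$. For $P\in\mathcal P$, (3) gives $\|T_P^{-1}\|\le1/\theta$. Hence $\|PT^*x\|\ge\theta\|x\|$ on $P\mathcal H$.

Let $(P_i)$ be a chain in $\mathcal P$, and let $P$ project onto the closure of $\bigcup_iP_i\mathcal H$. For $x\in P_i\mathcal H$ we have $\|PT^*x\|\ge\|P_iT^*x\|\ge\theta\|x\|$. By density, $(T_P)^*$ is bounded below. So is $T_P$, and thus $P\in\mathcal P$. By Zorn's lemma, $\mathcal P$ has a maximal element, again denoted by $P$.

Suppose that $Q=I-P\ne0$. For $x\in Q\mathcal H$, put $\hat x=x-T_P^{-1}PTx$ and $Sx=T\hat x$. Then $Sx\in Q\mathcal H$ and $Q\hat x=x$, so

$$\langle|Sx|,|x|\rangle=\langle|T\hat x|,|\hat x|\rangle\ge\theta\|\hat x\|^2\ge\theta\|x\|^2 .$$

By Lemma 1, $S_R$ is invertible for some band projection $R$ with $0\ne R\le Q$. But $S_R$ is the Schur complement of the invertible block $T_P$ in $T_{P+R}$. Hence $P+R\in\mathcal P$, contradicting maximality. Thus $P=I$. □

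The passage to nonlinear mappings is a known argument of Ekeland [19].

**Proposition 3.** *Let $\mathcal H$ be any Hilbert lattice. Every continuous, everywhere Gâteaux differentiable, $\theta$-ordered rectangular mapping $M:\mathcal H\to\mathcal H$ is onto.*

**Proof.** Given $f$, choose $x$ such that

$$\|M(y)-f\|\ge\|M(x)-f\|-\tfrac\theta2\|y-x\|\quad\text{for all }y.$$

Applying (2) to difference quotients shows that the bounded operator $M'(x)$ is $\theta$-ordered rectangular. Let $r=f-M(x)$. By Proposition 2, there is $h$ with $M'(x)h=r$ and $\|h\|\le\|r\|/\theta$. Since $\|M(x+th)-f\|=(1-t)\|r\|+o(t)$ as $t\downarrow0$, we get $\|r\|\le\frac\theta2\|h\|\le\frac12\|r\|$. Hence $M(x)=f$. □

The resolvent of [8] is the inverse of $(H\circ F)\oplus\lambda M$, where $H$ and $F$ are single-valued. This operator takes its values in the positive cone, so its range cannot literally be $\mathcal H$. We use $K+\lambda M$ instead. For $K=-H\circ F$, this is the operator of [8] without the modulus.

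**Proposition 4.** *Let $M$ be $\theta$-ordered rectangular and onto, let $K:\mathcal H\to\mathcal H$ be Lipschitz with constant $\beta\ge0$, and let $\lambda\theta>\beta$. Then the resolvent $\mathcal J=(K+\lambda M)^{-1}$ is everywhere defined, single-valued and Lipschitz with constant $1/(\lambda\theta-\beta)$.*

**Proof.** By (3), $M^{-1}$ is single-valued and $1/\theta$-Lipschitz on $\mathcal H$. The inclusion $z\in K(x)+\lambda M(x)$ means that $x=M^{-1}((z-K(x))/\lambda)$. The right side is a contraction in $x$, so there is exactly one solution. The solutions for $z$ and $z'$ satisfy $\lambda\theta\|x-x'\|\le\|z-z'\|+\beta\|x-x'\|$. □

**Example 1.** Let $M$ act on each successive pair of coordinates of $\ell^2(\mathbb N)$ by $(s,t)\mapsto(s+2|t|,\,t)$. If $a=|s-s'|$ and $b=|t-t'|$, this pair contributes at least $a(a-2b)^++b^2$ to the left side of (2). Distinguishing $a\le3b$ from $a>3b$ shows that this is at least $(a^2+b^2)/10$. Thus $M$ is continuous and $\frac1{10}$-ordered rectangular. It is not affine. It also violates (1) for every $\theta>0$, as the points $x=(-1,1,0,\dots)$ and $y=0$ show.

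## 3. Formulation of the Problem and Existence of Solution

Let $A,B,C,M:\mathcal H\to2^{\mathcal H}$ and $G:\mathcal H^3\to\mathcal H$. The problem of [8] asks for $x\in\mathcal H$, $w\in A(x)$, $u\in B(x)$ and $v\in C(x)$ with

$$0\in G(w,u,v)\oplus M(x). \tag{7}$$

For $G=0$ it reduces to the inclusion $0\in M(x)$ considered in [5].

**Lemma 2.** *Under the assumptions of Proposition 4, (7) is equivalent to $x=\mathcal J[\lambda G(w,u,v)+K(x)]$.*

**Proof.** Both statements say that $G(w,u,v)\in M(x)$. □

**Iterative Algorithm 1.** *Fix $\alpha\in(0,1]$, $x_0\in\mathcal H$, $w_0\in A(x_0)$, $u_0\in B(x_0)$ and $v_0\in C(x_0)$. For $n\ge0$, put*

$$x_{n+1}=(1-\alpha)x_n+\alpha\mathcal J[\lambda G(w_n,u_n,v_n)+K(x_n)].$$

*Choose $w_{n+1}\in A(x_{n+1})$ with*

$$\|w_{n+1}-w_n\|\le\Big(1+\frac1{n+1}\Big)\mathcal D(A(x_{n+1}),A(x_n)),$$

*and choose $u_{n+1}\in B(x_{n+1})$ and $v_{n+1}\in C(x_{n+1})$ in the same way.*

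These choices are possible whenever the values of $A,B,C$ are nonempty and closed.

**Theorem 1.** *Let $M:\mathcal H\to2^{\mathcal H}$ be $\theta$-ordered rectangular, and assume one of the following:*

*(a) $\mathcal H$ is atomic and $M$ is regular;*

*(b) $M$ is single-valued, continuous and everywhere Gâteaux differentiable;*

*(c) $M$ is onto.*

*Let $A,B,C$ be $\mathcal D$-Lipschitz continuous with constants $\lambda_A,\lambda_B,\lambda_C$, and suppose that, for all arguments,*

$$\|G(w,u,v)-G(w',u',v')\|\le\beta_1\|w-w'\|+\beta_2\|u-u'\|+\beta_3\|v-v'\|. \tag{8}$$

*Put $L=\beta_1\lambda_A+\beta_2\lambda_B+\beta_3\lambda_C$. Let $\kappa=1$ if the Lipschitz inequalities for $A,B,C$ hold for all pairs of points, and let $\kappa=\sqrt2$ otherwise.*

*(i) If $\kappa L<\theta$, then problem (7) has a solution.*

*(ii) If $K$ is $\beta$-Lipschitz, $\lambda>0$ and*

$$\kappa\lambda L+2\beta<\lambda\theta, \tag{9}$$

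*then the sequences of Algorithm 1 converge strongly to a solution of (7). Their errors are $O(\bar q^{\,n})$ for every $\bar q>q$, where*

$$q=1-\alpha+\alpha\,\frac{\kappa\lambda L+\beta}{\lambda\theta-\beta}<1 .$$

*(iii) If $x_{n+1}\propto x_n$ for all $n$, then (ii) holds with $\kappa$ replaced by $1$.*

**Proof.** By Propositions 1 and 3, $M$ is onto in all three cases. Under (9) we have $\lambda\theta>\beta$, so Proposition 4 applies.

Put $d_n=\|x_{n+1}-x_n\|$. By (4), the definition of $\kappa$ and the choice of $w_n$,

$$\|w_n-w_{n-1}\|\le(1+1/n)\,\kappa\lambda_A\,d_{n-1}, \tag{10}$$

and likewise for $u_n$ and $v_n$. In case (iii), Definition 3 gives (10) with $\kappa=1$. From (8), (10) and Proposition 4,

$$d_n\le\Big[1-\alpha+\alpha\,\frac{(1+1/n)\kappa\lambda L+\beta}{\lambda\theta-\beta}\Big]d_{n-1}.$$

The bracket tends to $q$, so $d_n=O(\bar q^{\,n})$ for $q<\bar q<1$. Together with (10), this shows that $x_n,w_n,u_n,v_n$ converge at the stated rate to some $x,w,u,v$.

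By (4),

$$\operatorname{dist}(w,A(x))\le\|w-w_n\|+\sqrt2\,\lambda_A\|x_n-x\|\to0,$$

so $w\in A(x)$. Similarly, $u\in B(x)$ and $v\in C(x)$. Passing to the limit in the algorithm and using Lemma 2 proves (ii) and (iii). Taking $K=0$ and $\beta=0$ proves (i). □

**Remark 1.** The data of [8, Theorem 1] fall under case (b). The non-ordinary difference condition assumed there says that $|p-q|=a|x-y|$ for all $p\in M(x)$ and $q\in M(y)$, with a constant $a>0$. Thus $M$ is single-valued, and $M/a$ is an isometry of a Hilbert space, hence affine. The ordered compression conditions on $G$ imply (8), as one sees by passing through $w\vee w'$ in the first argument and similarly in the others. Finally, the normal constant is at least $1$, so condition (11) of [8] implies (9) with $\kappa=1$. Hence part (iii) contains that theorem, with the resolvent corrected as in Section 2.

## 4. Sharpness of the Assumptions

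We first show that the bound $\kappa L<\theta$ is optimal for both values of $\kappa$.

**Example 2.** Let $\dim\mathcal H\ge2$. Choose disjoint positive unit vectors $e_1,e_2$, and put $e=(e_1-e_2)/\sqrt2$. Define

$$M=\theta I,\qquad G(w,u,v)=w/2,\qquad A(x)=\{2\theta(\langle x,e\rangle+1)e\},\qquad B(x)=C(x)=\{0\}.$$

The constant $\lambda_A=2\theta$ is valid for all pairs. Since $|\langle z,e\rangle|\le\|z\|/\sqrt2$ for $z\ge0$, the constant $\lambda_A=\sqrt2\,\theta$ is valid for comparable pairs. With either choice, $\kappa L=\theta$. A solution of (7) would satisfy $\langle x,e\rangle=\langle x,e\rangle+1$, so none exists.

Next, we show that neither atomicity in (a) nor differentiability in (b) can be omitted.

**Theorem 2.** *For a real Hilbert lattice $\mathcal H$, the following are equivalent:*

*(i) $\mathcal H$ is atomic;*

*(ii) every continuous ordered rectangular mapping $M:\mathcal H\to\mathcal H$ is onto;*

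*(iii) problem (7) is solvable whenever $M:\mathcal H\to\mathcal H$ is continuous and $\theta$-ordered rectangular, and $G,A,B,C$ are as in Theorem 1 with $\kappa L<\theta$.*

The proof constructs a mapping as a sum over scales, a device familiar from Assouad's embedding theorem [22]. At each scale, we multiply a weight that dominates the local increments by nearly independent noise of mean zero.

Let $\Omega=\mathbb R^{\mathbb N}$, with independent standard Gaussian coordinates $g_1,g_2,\dots$, and let $X=L^2(\Omega)$. For $n\ge0$, let $E_n$ be the conditional expectation onto $\mathcal F_n=\sigma(g_1,\dots,g_n)$. Put

$$\nu(f,z)=\big\||f|\wedge|z|\big\|.$$

The function $\nu$ is $1$-Lipschitz in each argument, and $\langle|f|,|z|\rangle\ge\nu(f,z)^2$.

**Lemma 3.** *Let $Z_1,\dots,Z_4\subset\mathbb N$ be disjoint, finite and nonempty. Put $n_i=\min Z_i-1$, and assume that $n_1\le n_2$. Let $\zeta_i$ be a function of $(g_l)_{l\in Z_i}$ that is uniformly distributed on $[-1,1]$, and let $\mathcal B=\sigma(g_l:l\notin\bigcup_iZ_i)$.*

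*Let $V_1,\dots,V_4,a_1,a_2,R_1,R_2,h\in X$. Suppose that $V_i\ge0$, that $V_i$ and $a_i$ are $\mathcal F_{n_i}$-measurable, that $R_i$ is $(\mathcal F_{n_i}\vee\mathcal B)$-measurable, and that*

$$|a_1|\le V_1,\qquad|a_2|+|R_2|\le h\le V_2,\qquad E_{n_1}h\le V_2. \tag{11}$$

*Then $D=R_1-R_2+\sum_iV_i\zeta_i$ and $z=a_1-a_2$ satisfy $\nu(D,z)\ge c\|z\|$, where $c=2^{-45}$.*

**Proof.** If $\zeta$ is uniform on $[-1,1]$, $s\in\mathbb R$ and $V\ge0$, then

$$\mathbb P\big(|s+V\zeta|<\tfrac1{32}\max\{|s|,V\}\big)\le\tfrac1{16}. \tag{12}$$

Indeed, the event is empty if $|s|\ge2V$. Otherwise it confines $\zeta$ to an interval of length at most $1/8$.

Put $\gamma=32^{-4}=2^{-20}$ and $S=\sum_iV_i\zeta_i$. We claim that, for each $i$ and each $(\mathcal F_{n_i}\vee\mathcal B)$-measurable $R$,

$$\mathbb P\big(|R+S|<\gamma V_i\,\big|\,\mathcal F_{n_i}\big)\le\tfrac14. \tag{13}$$

To see this, add the terms $V_j\zeta_j$ to $R$ in order of increasing $n_j$. At the step $j=i$ and at each later step, the preceding partial sum, $V_j$ and $\mathcal F_{n_i}$ involve only coordinates outside $Z_j$. Conditioning on these coordinates, we may apply (12). There are at most four such steps, and (13) follows.

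Write $m=\nu(D,z)$. Both $z$ and $V_2$ are $\mathcal F_{n_2}$-measurable. Hence (13), with $i=2$ and $R=R_1-R_2$, gives $m^2\ge\frac34\gamma^2\nu(V_2,z)^2$. In particular, $\nu(V_2,z)\le2m/\gamma$.

Let $\Lambda=\{\gamma|a_1|>8E_{n_1}h\}\in\mathcal F_{n_1}$. On $\Lambda$, Markov's inequality and (13) with $i=1$ show that

$$h\le\gamma|a_1|/2\qquad\text{and}\qquad|R_1+S|\ge\gamma|a_1|$$

hold together with conditional probability at least $1/2$ given $\mathcal F_{n_1}$. When they hold, $|D|\wedge|z|\ge\gamma|a_1|/2$. Thus $\|1_\Lambda a_1\|\le3m/\gamma$.

Finally, (11) gives $|z|\le1_\Lambda|a_1|+9V_2/\gamma$, and this remains true with $V_2$ replaced by $V_2\wedge|z|$. Therefore $\|z\|\le(3/\gamma+18/\gamma^2)m\le m/c$. □

**Proposition 5.** *There is a continuous $(c^2/4)$-ordered rectangular mapping $M:X\to X$ such that $\|M(x)\|\le4\|x\|+1$ and $|\mathbb E\,M(x)|\le1/2$ for all $x$. In particular, $M$ is not onto.*

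**Proof.** Put $\varepsilon=c/26$. All partitions of unity below are continuous, countable and locally finite.

*Step 1: the weights.* For $k\ge0$, we construct a partition of unity $(\phi_{k,i})_i$ on $X$, points $p_{k,i}\in X$ and a positive function $\rho_k$. We then set

$$h_k(x)=2\sum_i\phi_{k,i}(x)\Big(|x-p_{k,i}|+\sum_{j<k}|W_j(x)-W_j(p_{k,i})|\Big),\qquad W_k(x)=\sup_{n\ge0}E_nh_k(x).$$

Doob's inequality $\|\sup_nE_n|f|\|\le2\|f\|$ shows inductively that $W_k:X\to X$ is continuous. Martingale convergence gives $W_k\ge h_k$.

For $k=0$, take the single function $1$, the point $0$ and $\rho_0=\infty$. Then $\|W_0(x)\|\le4\|x\|$.

For $k\ge1$, the open sets

$$O_p=\Big\{x:\ \|x-p\|+\sum_{j<k}\|W_j(x)-W_j(p)\|<\varepsilon2^{-k-2}\min\{1,\rho_{k-1}(x)\}\Big\},\qquad p\in X,$$

cover $X$. Choose the partition and the points so that $\phi_{k,i}$ vanishes outside $O_{p_{k,i}}$. Then

$$\|W_k(x)\|\le\varepsilon2^{-k}\min\{1,\rho_{k-1}(x)\}\qquad(k\ge1). \tag{14}$$

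Let $r_k(x)$ be the supremum of the radii $r$ such that $\sum_i|\phi_{k,i}(y)-\phi_{k,i}(y')|\le1$ for all $y,y'$ in the open ball of radius $r$ about $x$. The function $r_k$ is positive, and it is either $1$-Lipschitz or identically infinite. Hence $\rho_k=\min\{2^{-k},\rho_{k-1},r_k\}$ is positive and continuous. For every $k\ge0$,

$$\|x-y\|<\max\{\rho_k(x),\rho_k(y)\}\quad\Longrightarrow\quad\sum_i\min\{\phi_{k,i}(x),\phi_{k,i}(y)\}\ge\tfrac12. \tag{15}$$

*Step 2: the noise.* Split $\mathbb N$ into disjoint infinite sets $N_0,N_1,\dots$, and fix $k$. Let $\mathcal K_k(x)$ be the convex hull of the following finitely many vectors: $x$, the $W_j(x)$ with $j\le k$, and the $p_{k,i}$ and $W_j(p_{k,i})$, $j<k$, for which $\phi_{k,i}(x)>0$.

We have $E_n\to I$ strongly. By continuity and local finiteness, each point therefore has an open neighborhood $O$ and an integer $n(O)$ such that

$$\|x-y\|<\rho_{k+1}(x),\qquad\|f-E_nf\|\le\frac{\varepsilon\rho_{k+1}(x)}{k+1}$$

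for all $x,y\in O$, $f\in\mathcal K_k(x)$ and $n\ge n(O)$.

Take a partition of unity subordinate to these neighborhoods. Label its members $\psi_l$ by distinct integers $l\in N_k$, giving a member associated with $O$ a label $l>n(O)$. With $\Phi$ the standard normal distribution function, put

$$J_k(x)=\{l\in N_k:\psi_l(x)>0\},\qquad\xi_k(x)=2\Phi\Big(\sum_{l\in J_k(x)}\sqrt{\psi_l(x)}\,g_l\Big)-1 .$$

Then $\xi_k(x)$ is uniform on $[-1,1]$, and it depends continuously on $x$ at each point of $\Omega$. By construction,

$$J_k(x)\cap J_k(y)=\emptyset\quad\text{if }\|x-y\|\ge\rho_{k+1}(x), \tag{16}$$

$$\|f-E_nf\|\le\frac{\varepsilon\rho_{k+1}(x)}{k+1}\quad\text{if }f\in\mathcal K_k(x)\text{ and }n=\min J_k(x)-1. \tag{17}$$

Define

$$M(x)=\sum_{k\ge0}W_k(x)\,\xi_k(x).$$

Each term is continuous by dominated convergence. By (14), $M$ is continuous and $\|M(x)\|\le4\|x\|+\varepsilon$. For $n=\min J_k(x)-1$, the variable $\xi_k(x)$ has mean zero and is independent of $\mathcal F_n$. So (17) gives $|\mathbb E[W_k(x)\xi_k(x)]|\le\varepsilon2^{-k-1}$, and hence $|\mathbb E\,M(x)|\le\varepsilon$.

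*Step 3: ordered rectangularity.* Let $d=\|x-y\|>0$, and let $k\ge0$ be the largest integer with $d<\max\{\rho_k(x),\rho_k(y)\}$. Then $\rho_j(x),\rho_j(y)\le d$ for all $j>k$. Put

$$(Z_1,Z_2,Z_3,Z_4)=\big(J_k(x),J_k(y),J_{k+1}(x),J_{k+1}(y)\big),$$

$$(\zeta_1,\zeta_2,\zeta_3,\zeta_4)=\big(\xi_k(x),-\xi_k(y),\xi_{k+1}(x),-\xi_{k+1}(y)\big).$$

The sets $Z_i$ are disjoint by (16). Let $n_i=\min Z_i-1$. Interchanging $x$ and $y$ if necessary, assume that $n_1\le n_2$.

By (15), there are $\pi_i\ge0$ with sum $1$ and $\pi_i\le2\min\{\phi_{k,i}(x),\phi_{k,i}(y)\}$. The vectors $\bar p=\sum_i\pi_ip_{k,i}$ and $\bar W_j=\sum_i\pi_iW_j(p_{k,i})$, $j<k$, belong to $\mathcal K_k(x)\cap\mathcal K_k(y)$. They satisfy

$$|x-\bar p|\le h_k(x),\qquad|y-\bar p|+\sum_{j<k}|W_j(y)-\bar W_j|\le h_k(y). \tag{18}$$

We apply Lemma 3 with

$$a_1=E_{n_1}(x-\bar p),\qquad a_2=E_{n_2}(y-\bar p),\qquad h=E_{n_2}h_k(y),$$

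$$V_1=E_{n_1}W_k(x),\quad V_2=E_{n_2}W_k(y),\quad V_3=E_{n_3}W_{k+1}(x),\quad V_4=E_{n_4}W_{k+1}(y),$$

$$R_1=\sum_{j<k}\big[\xi_j(x)\,E_{n_1}W_j(x)-\xi_j(y)\,E_{n_1}\bar W_j\big],\qquad R_2=\sum_{j<k}\xi_j(y)\big[E_{n_2}W_j(y)-E_{n_2}\bar W_j\big].$$

The measurability assumptions hold because $\xi_j(x)$ and $\xi_j(y)$ are $\mathcal B$-measurable for $j<k$. The inequalities $|a_1|\le V_1$ and $|a_2|+|R_2|\le h$ follow from (18). The functions $h$ and $E_{n_1}h=E_{n_1}h_k(y)$ are $\mathcal F_{n_2}$-measurable and at most $W_k(y)$, so they are at most $V_2$. Thus (11) holds, and $\nu(D,z)\ge c\|z\|$.

If all conditional expectations are deleted, $z$ becomes $x-y$, and $D$ becomes

$$\sum_{j\le k+1}\big[W_j(x)\xi_j(x)-W_j(y)\xi_j(y)\big].$$

By (17), each deletion changes the expression by at most $\varepsilon d/(k+1)$ in norm. There are four deletions in $z$ and $4k+4$ in $D$. By (14), the terms of $M(x)-M(y)$ with $j\ge k+2$ have total norm at most $\varepsilon d$. Hence

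$$\|z-(x-y)\|\le4\varepsilon d,\qquad\|D-(M(x)-M(y))\|\le5\varepsilon d.$$

It follows that

$$\nu\big(M(x)-M(y),\,x-y\big)\ge c(1-4\varepsilon)d-9\varepsilon d\ge cd/2 .$$

This proves (2) with $\theta=c^2/4$. □

**Proof of Theorem 2.** Proposition 1 gives (i)⇒(ii), and case (c) of Theorem 1 gives (ii)⇒(iii). Taking $G$ constant, so that $L=0$, gives (iii)⇒(ii).

Suppose that $\mathcal H$ is not atomic. By Maharam's theorem, it has a band of the form $L^2(\Omega'\times\Omega)=L^2(\Omega';X)$, where $\Omega'$ is a probability space. On this band define $\widetilde M(x)(\omega')=M(x(\omega'))$, with $M$ from Proposition 5.

Since $M$ is continuous and has linear growth, $\widetilde M$ is well defined and continuous. Integrating (2) over $\Omega'$ shows that it is $(c^2/4)$-ordered rectangular. Its range omits the constant function $1$, because $|\mathbb E\,M(x(\omega'))|\le1/2$. The direct sum of $\widetilde M$ and the identity on the complementary band is continuous, ordered rectangular and not onto. Hence (ii)⇒(i). □

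## 5. Conclusions

The range condition for an ordered rectangular mapping is automatic for regular mappings on atomic Hilbert lattices, and for continuous Gâteaux differentiable mappings on all real Hilbert lattices. In both cases, problem (7) is solvable under the sharp bound $\kappa L<\theta$, and Algorithm 1 with $K=0$ converges linearly throughout this range. Continuity alone suffices exactly when the lattice is atomic.

We have not decided whether Lipschitz continuity can replace Gâteaux differentiability in Proposition 3.
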